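# An Exact Threshold for Location Privacy Under Repeated Pseudonym Changes on Large Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymization is known to give perfect location privacy when the number of users grows and the set of locations stays fixed. We study the case where the number of users is proportional to the number of locations. All pseudonyms are replaced after every $m$ reports. A computationally unbounded adversary knows every user's Markov mobility profile and records forever.

Users move on a regular road network that is vertex-transitive or expanding, and on which random walks spread out. Their turning probabilities are drawn independently from a symmetric prior. We assume either a first-order chain and no alternative routes below logarithmic length, or, for priors bounded away from deterministic turns, that the memory of the chain or the length of alternative routes grows faster than $\log\log$ of the network size.

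Let $J$ be the information that a profile gives about one turn, and let $\rho$ be the number of users per junction. We find an explicit function $\Lambda$ with the following property. If $mJ>\Lambda(\rho)/\rho$, the adversary finds any given user's location with probability tending to one. If $mJ<\Lambda(\rho)/\rho$, that probability tends to zero, and on expanders the user's district has perfect privacy. For a population with several levels of predictability, we determine, except at ties, exactly which users are tracked.

## I. Introduction

Location-based services commonly protect their users by replacing identities with pseudonyms and changing the pseudonyms from time to time. Each change reduces the quality of the service, so a designer needs to know how long a pseudonym can safely be kept.

Montazeri, Houmansadr and Pishro-Nik [1] gave this question an information-theoretic form. Their $n$ users follow Markov chains on a common graph with $r$ locations and $|E|$ edges. The transition probabilities are drawn from a prior and are known to the adversary. They show that, as $n\to\infty$, a single anonymized release of $n^{2/(|E|-r)-\alpha}$ reports per user leaks nothing about a user's location.

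In that regime the graph is fixed, so every location holds an unbounded crowd. In a finely mapped city only a few users share a location. An adversary can then join an expired pseudonym to one of the few new pseudonyms that appear at the same place. She can test each candidate link against the profiles for as long as she likes, and every user she resolves removes cover from the others.

This paper gives the exact limit of anonymization against that adversary, under the assumptions of Section III-C. We keep the random-permutation mechanism and the random profiles of [1]. We let the graph grow with the population, and we repeat the anonymization indefinitely. The results are as follows.

1. There is an explicit critical density $\rho_c(m)$. Below it the adversary's probability of locating a user tends to one, and above it this probability tends to zero (Theorem 1).
2. On expanders, above $\rho_c(m)$, the mutual information between a user's district and the entire infinite record tends to zero.
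3. As $m$ grows, $\rho_c(m)\sim e^{mJ+1}$. The safe lifetime is thus logarithmic in the local density and does not depend on the total population.
4. When users differ in predictability, the protected users are given by the maximizer of an explicit function, whenever that maximizer is unique (Theorem 2).

## II. Related Work

The closest work is [1] and its continuations. Takbiri et al. added converses and obfuscation [2], profiles learned from training data [3], and dependent users [4]. These papers obtain the exponent of $n$ for one pseudonym assignment on a fixed alphabet. Here the alphabet grows, successive assignments can be linked, and the threshold is exact.

Changing pseudonyms where users meet is the mix-zone idea of Beresford and Stajano [5]. Mixing is often scored by the entropy of one user's anonymity set [6] or by the number of consistent matchings [7]. Our theorems give operational meanings to versions of both scores. Shokri et al. [8] evaluate attacks based on Markov profiles numerically. Xu et al. [9] recover trajectories from aggregate counts in experiments. Such counts are the case $m=1$ below, although their adversary does not know the profiles.

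Sharp thresholds are known for aligning two databases [10], for planted matchings [11], and for jointly matching several shuffled views [12]. In our problem there are infinitely many dependent views, and each carries a bounded amount of information per user.

Several ideas in the proof are borrowed. A list of anonymized reports is the output of the histogram multiple-access channel of Chang and Wolf [13]. We treat a random profile as a trellis code, and split a competing route into merged and unmerged stretches as in Viterbi [14]. Comparing the truth with a posterior sample is standard in planted inference [15]. Deducing local equilibrium from small relative entropy follows Guo, Papanicolaou and Varadhan [16].

## III. Framework

### A. Roads, Users and Pseudonyms

A road network is a strongly connected directed graph with $v$ *junctions*, each of in-degree and out-degree $\Delta\ge2$. The locations are its $r=\Delta v$ edges, called *roads*. A *route* is a sequence of consecutive roads. Let $Q$ be the transition matrix on junctions of the walk that takes a uniform outgoing road at each step. This matrix is doubly stochastic.

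Users follow Markov chains of order $\ell\ge1$, and $\ell=1$ is the model of [1]. A *state* is a route of length $\ell$, so there are $M=v\Delta^\ell$ states. The *profile* $p_u$ of user $u$ assigns to each state $z$ a probability vector $p_u(z,\cdot)$ on the $\Delta$ roads that can follow $z$. We call this vector a *row*.

All rows of all users are independent. The rows of a user have a common law $\mu$, which is invariant under permutations of the coordinates and gives positive coordinates almost surely. With natural logarithms, the *predictability* of the user is

$$J=\log\Delta-\mathbb E_{p\sim\mu}H(p)\in[0,\log\Delta).$$

Given the profiles $\mathbf P=(p_u)_{u\le n}$, the trajectories $(X_u(t))_{t\in\mathbb Z}$ are independent and stationary. We write $Z_u(t)$ for the state formed by the last $\ell$ roads, and $V_u(t)$ for the junction at the end of $X_u(t)$.

*Epoch* $e$ consists of the times $(e-1)m+1,\dots,em$. The route of user $u$ during it is her *segment* $X_u^e$, and $X^e=(X_u^e)_u$. In each epoch the $n$ segments are published in a fresh, uniformly random order. This is equivalent to publishing their histogram $Y_e$. The adversary knows $\mathbf P$ and $\mathbf Y=(Y_e)_{e\in\mathbb Z}$.

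We let $v\to\infty$ with $n/v\to\rho\in(0,\infty)$. The degree $\Delta$, the lifetime $m$ and the priors are fixed. The order $\ell$ may depend on $v$.

### B. Defining Location Privacy

**Definition 1.** Let $\hat X$ range over estimators based on $(\mathbf P,\mathbf Y)$. The following conditions are required at every time $t$.

- User $u$ has *no location privacy* if $\Pr(\hat X=X_u(t))\to1$ for some estimator.
- She is *untrackable* if $\Pr(\hat X=X_u(t))\to0$ for every estimator.
- She has *perfect location privacy at district level* if $I(f(X_u(t));\mathbf P,\mathbf Y)\to0$ for every sequence of maps $f$ from the roads to a fixed finite set.

The first notion is from [2]. The third is the criterion of [1], applied to every partition of the city into a fixed number of districts, while the adversary still observes exact roads. Some coarsening is unavoidable. At bounded density a positive fraction of the roads is empty, which already leaks a constant amount about the exact road.

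We also consider the *equivocation*, the uncertainty created in one epoch:

$$h=H\big(X^1\mid \mathbf P,\mathbf Y,(X^e)_{e\le0}\big).$$

### C. Assumptions

Let $\gamma$ be the largest integer such that from any junction to any junction there is at most one route of length at most $\gamma$, counting the empty route. We call the networks *expanders* if, for some fixed $k_0$, we have $\|Q^{k_0}f\|_2\le\frac12\|f\|_2$ for every $f$ of mean zero.

- **(A1)** The walk spreads: $\eta_k:=\limsup_{v\to\infty}\max_{x,y}Q^k(x,y)$ tends to zero as $k\to\infty$.
- **(A2)** The networks are vertex-transitive, or they are expanders.
- **(A3)** One of the following holds:
  - (i) $\max(\ell,\gamma)/\log\log v\to\infty$, and the priors are supported on $\{\max_ip_i\le\theta\}$ for some $\theta<1$;
  - (ii) $\ell=1$ and $\gamma\ge c\log v$ for some $c>0$.

For example, square grids of two-way streets on a torus satisfy (A1) and (A2). They are covered by (A3)(i) when $\ell\gg\log\log v$. The directed Cayley graphs of Margulis [17] satisfy (A1), (A2) and (A3)(ii) with $\Delta=2$, for any prior, including the uniform one.

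## IV. Example

Suppose that three users are at a junction when the pseudonyms change, and that the three new segments leaving it are $a,a,b$. The adversary can assign them to the users in $3!/(2!\,1!)=3$ ways. In general, if $K$ users are present and $K_a$ of them take segment $a$, there are $K!/\prod_aK_a!$ assignments.

Now let $K$ be Poisson with mean $x$, and let the users choose independently and uniformly among the $\Delta^m$ segments. The expected logarithm of the number of assignments is the *linking entropy*

$$\Lambda(x)=\varphi(x)-\Delta^m\varphi(x\Delta^{-m}),\qquad \varphi(x)=\sum_{k\ge0}e^{-x}\frac{x^k}{k!}\log k!.$$

The following table takes $\Delta=2$, $\rho=4$ and the uniform prior, for which $J=\log2-\frac12$.

| $m$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\Lambda(\rho)/\rho$ | 0.36 | 0.60 | 0.75 | 0.82 | 0.87 |
| $mJ$ | 0.19 | 0.39 | 0.58 | 0.77 | 0.97 |

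On the networks of [17], Theorem 1 will show that these users are untrackable when a pseudonym lasts four reports, and have no location privacy when it lasts five.

## V. Markov Chain Model With One Class of Users

### A. The Threshold

**Theorem 1.** *Assume (A1)–(A3), and let all users have the same prior.*

1. *If $mJ>\Lambda(\rho)/\rho$, each user has no location privacy.*
2. *If $mJ<\Lambda(\rho)/\rho$, each user is untrackable. On expanders she also has perfect location privacy at district level.*

*In both cases $h/n\to\max\{\Lambda(\rho)/\rho-mJ,\,0\}$.*

The next lemma, proved in Appendix B, turns this into a critical density.

**Lemma 1.** *The function $\Lambda$ is strictly convex, with $\Lambda(0)=0$ and $0\le\Lambda'\le m\log\Delta$. For $J>0$ there is a unique $\rho_c(m)>0$ with $\Lambda(\rho_c)=mJ\rho_c$, and $\Lambda(\rho)/\rho-mJ$ has the sign of $\rho-\rho_c$. As $m\to\infty$, we have $\rho_c(m)\sim e^{mJ+1}$.*

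In particular, if $\rho<\rho_c(1)$, even a new pseudonym for every report fails. The head counts on the roads, together with the profiles, locate almost everyone.

### B. The Intuition Behind the Proof

Compare the true trajectories with another explanation of the same data. Suppose that the two disagree about $x$ users per junction. Relinking these users offers about $e^{v\Lambda(x)}$ choices per epoch. A wrongly routed user passes through states whose rows are unrelated to the turns she is supposed to make, which costs $J$ nats per step. The exponent of such explanations, per junction and epoch, is therefore $\Lambda(x)-mJx$. This function is convex, so its maximum on $[0,\rho]$ is at $0$ or at $\rho$.

The proof must overcome three difficulties. The set of disagreeing users depends on the data and may cluster in space. A false route may reuse a piece of the true route at a different time. Finally, uncertainty about a trajectory does not by itself imply uncertainty about a location.

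## VI. Extension to Several Classes of Users

Divide the users into a fixed number of classes $C_1,\dots,C_q$, with $|C_j|/v\to\rho_j>0$. Each class has its own prior, and the predictabilities satisfy $J_1<\dots<J_q$. Put

$$\Phi_j=\Lambda(\rho_1+\dots+\rho_j)-m\sum_{i\le j}\rho_iJ_i,\qquad 0\le j\le q,$$

so that $\Phi_0=0$.

**Theorem 2.** *Assume (A1)–(A3), and suppose that $\Phi^*=\max_j\Phi_j$ is attained at a single index $j^*$. Then:*

1. *Each user in a class $j>j^*$ has no location privacy.*
2. *Each user in a class $j\le j^*$ is untrackable. On expanders she also has perfect location privacy at district level.*
3. *$h/v\to\Phi^*$.*

Theorem 1 is the case $q=1$. The proof is in Appendix A.

*Discussion:* One class can expose another. Take $\Delta=2$, $m=3$ and $\rho_1=\rho_2=2$, and give class 1 the uniform prior. Then $\Phi_1<0$ and $\Phi_2\approx1.824-6J_2$. Both classes are protected at $J_2=0.30$. Both are tracked at $J_2=0.31$, although class 1 has not changed its behavior.

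Next, place a class of sufficiently small density and predictability $J>0$ among uniformly turning users of density $\rho_1$. It is protected if $mJ<\Lambda'(\rho_1)$ and tracked if $mJ>\Lambda'(\rho_1)$. For $1\ll x\ll\Delta^m$ we have $\Lambda'(x)=\log x+o(1)$, whereas $\Lambda(x)/x=\log x-1+o(1)$. Thus the anonymity-set entropy of [6] governs a small predictable group, and the matching count of [7] governs a predictable population. The latter needs $e$ times the density.

The theorems have limits. They do not cover ties, first-order chains on planar grids, or profiles with dependent rows. The attack samples from the posterior, and we make no claim about its running time.

## VII. Conclusion

Under (A1)–(A3), repeated anonymization of a homogeneous population succeeds when the linking entropy of a pseudonym change exceeds the profile information in a segment. It fails completely under the reverse inequality. A bounded number of users per junction can therefore defeat an adversary who watches forever, and the number needed grows exponentially with the pseudonym lifetime. Whether an efficient attack reaches the threshold remains open.

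## Appendix A: Proof of Theorem 2

### A. Proof Procedure

The proof has five steps.

1. Over a suitable window, a user resembles a uniform walk that meets a new row at every step (Lemmas 2–4).
2. We bound the equivocation from below (Lemma 5).
3. We bound it from above using a posterior sample. The two bounds identify the users on whom the sample differs from the truth (Lemmas 6 and 7).
4. We rule out time-shifted copies, which proves part 1 (Lemma 8).
5. For protected users, the sample and the truth move almost independently, which proves part 2 (Lemma 9).

The integers $k$ and $L$ are fixed while $v\to\infty$, and are sent to infinity afterwards. Constants $C$ do not depend on them. We write $J_u$ for the predictability of user $u$, and set $F^*=C_1\cup\dots\cup C_{j^*}$.

Besides Pinsker's inequality, we use four standard facts [18]–[20].

- **(F1)** (Donsker–Varadhan) If $\mathbb E\,e^{\Psi(a,B)}\le1$ for every $a$, then $I(A;B)\ge\mathbb E\,\Psi(A,B)$.
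- **(F2)** (Marton) Let $\beta$ be a product of $n$ laws, and let $f$ change by at most $c$ when one coordinate changes. Then $|\mathbb E_\alpha f-\mathbb E_\beta f|\le c\sqrt{nD(\alpha\|\beta)/2}$.
- **(F3)** (Le Cam) A sum of independent Bernoulli$(a_i)$ variables is within total variation $\sum a_i^2$ of the Poisson law with the same mean.
- **(F4)** (Shearer) If $\beta$ is a product law and each coordinate lies in at most $L$ of the sets $A_i$, then $\sum_iD(\alpha_{A_i}\|\beta_{A_i})\le L\,D(\alpha\|\beta)$.

We also need a Poincaré inequality. Let $R$ be doubly stochastic, with $\|Rf\|_2\le\frac12\|f\|_2$ for all $f$ of mean zero. If $w\ge0$ has total mass at most one, then

$$\min_{c\in\mathbb R}\|w-c\|_1^2\le4\sum_{z,z'}R(z,z')\,|w(z)-w(z')|.\tag{1}$$

To see this, write $f=\sqrt w=\bar f+f_0$, with $\bar f$ constant and $f_0$ of mean zero. The sum in (1) is at least

$$\sum R(z,z')(f(z)-f(z'))^2=2\|f_0\|_2^2-2\langle f_0,Rf_0\rangle\ge\|f_0\|_2^2.$$

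Moreover, $\|w-\bar f^2\|_1\le\|f_0\|_2\|f+\bar f\|_2\le2\|f_0\|_2$.

### B. Details of the Proof

Set $T=\lceil\log M\rceil^2$, $s=mT$ and $g=\max(\ell,\gamma)$. Then $\log M=o(T)$ and $g=O(\log M)$, and (A3) gives $\log s=o(g)$. Choose an integer $b$ with $\log s\ll b\ll g$.

Let $W_u=(Z_u(0),\dots,Z_u(s))$ and $W=(W_u)_u$. Each $W_u$ is a walk in the *state graph*, in which a step appends one road and deletes the oldest. Probabilities and entropies average over the profiles unless we condition on them.

#### Step 1: A single user

Call a walk $(z_0,\dots,z_s)$ *clean* if every walk of length $0\le j\le b$ from some $z_t$ to some $z_{t'}$ has $t'=t+j$ and equals $(z_t,\dots,z_{t'})$. Taking $j=0$ shows that the states of a clean walk are distinct.

**Lemma 2.** *$W_u$ is clean with probability $1-o(1)$.*

*Proof.* We drop the index $u$. Suppose first that (A3)(i) holds and $g=\ell$. A walk of length $j\le b$ from $Z(t)$ to $Z(t')$ forces

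$$X(t-i)=X(t'-j-i)\qquad(0\le i<\ell-j).$$

If $t'=t+j$, the walk appends the last $j$ roads of $Z(t')$, so it is the user's own walk. Otherwise each of $\ell-j$ consecutive roads repeats a specified earlier road, which has probability at most $\theta^{\ell-b}$. The union bound gives $(s+1)^2(b+1)\theta^{\ell-b}\to0$.

Now suppose $g=\gamma$, and put $d=\lfloor\gamma/2\rfloor$. We claim that for some $\theta<1$, with probability $1-o(1)$ over the profile, every walk of length $d$ has probability at most $\theta^d$ given its start.

Under (i) this is immediate. Under (ii) such a walk uses distinct rows. Given $\epsilon>0$, choose $a$ with $\mathbb E\,p_1^a\le\epsilon$, and then $\theta<1$ with $\theta^{-a}\le2$. By Markov's inequality and a union bound, the claim fails with probability at most $M(2\epsilon\Delta)^d$. This tends to zero for small $\epsilon$.

At most one route of length $d$ joins two given junctions. So, given such a profile and the past up to time $t-d$, each value of $V(t)$ has probability at most $\theta^d$. A walk of length at most $b$ from $Z(t)$ to $Z(t')$ gives a route of that length from $V(t)$ to $V(t')$. There are three cases.

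- If $0\le t'-t<d$, this route is the user's own, by the definition of $\gamma$.
- If $0<t-t'<d$, we obtain a nonempty closed route of length at most $d+b\le\gamma$, which is impossible.
- If $|t-t'|\ge d$, the later junction lies in a set of size at most $\Delta^{b+1}$ determined by the earlier one.

The total probability of the last case is at most $(s+1)^2\Delta^{b+1}\theta^d\to0$. ∎

Define $\xi_u(t)=\log\big(\Delta\,p_u(Z_u(t),X_u(t+1))\big)$. Let $\mathcal A$ be the family of subsets of $\{0,\dots,s-1\}$ that are unions of at most $s/b+2$ intervals. Then $\log|\mathcal A|=o(s)$.

**Lemma 3.** *We have*

$$\mathbb E\max_{A\in\mathcal A}\Big|\sum_{t\in A}(\xi_u(t)-J_u)\Big|=o(s),$$

$$H(W_u)=s\log\Delta+o(s),\qquad I(W_u;p_u)=sJ_u+o(s).$$

*Proof.* Fix a clean walk $\omega$, and bound the stationary probability of its first state by one. This gives

$$\Pr(W_u=\omega,\ p_u\in dp)\le\Delta^{-s}\,\mathbb P_\omega(dp),$$

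where $\mathbb P_\omega$ has density $\prod_te^{\xi_u(t)}$ with respect to the prior. The rows involved are distinct, so $\mathbb P_\omega$ is a probability law. Under it the $\xi_u(t)$ are i.i.d. with mean $J_u$, and they satisfy $\xi_u(t)\le\log\Delta$ and $\mathbb E\,e^{-\xi_u(t)}=1$.

There are $M\Delta^s$ walks. By Chernoff's bound, the probability that $W_u$ is clean and the maximum exceeds $\epsilon s$ is at most $2M|\mathcal A|e^{-c_\epsilon s}\to0$. The two bounds on $\xi_u(t)$ also hold under the true law, so the maximum divided by $s$ is bounded in $L^2$. With Lemma 2, this proves the first claim.

Each clean walk has probability at most $\Delta^{-s}$. Hence $(1-o(1))s\log\Delta\le H(W_u)\le\log M+s\log\Delta$. Finally,

$$H(W_u\mid p_u)=H(Z_u(0)\mid p_u)+s\log\Delta-\mathbb E\sum_{t<s}\xi_u(t),$$

which gives the last claim. ∎

**Lemma 4.** *For fixed $k$, the law of $(X_u(1),\dots,X_u(k))$ is within total variation $o(1)$ of the uniform law on routes of length $k$.*

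*Proof.* By Lemma 3, the chain rule and stationarity, the entropy of a road given the preceding $k$ roads is $\log\Delta-o(1)$. So the entropy of the route given its first junction is $k\log\Delta-o(1)$. Let $\nu$ be the law of $V_u(0)$. By Pinsker's inequality, the law of the route is within $o(1)$ of $\Delta^{-k}\nu(\text{first junction})$. It remains to show that $\nu$ is nearly uniform.

On vertex-transitive networks, $\nu$ is uniform by symmetry. On expanders take $k=k_0$. The first and last junctions have the same entropy, so the entropy of the route given its last junction is also $k\log\Delta-o(1)$. Its law is therefore within $o(1)$ of $\Delta^{-k}\nu(\text{last junction})$ as well. Hence $\sum Q^k(x,y)|\nu(x)-\nu(y)|=o(1)$, and (1) applies. ∎

Over any fixed number of steps, we can thus couple each user with a uniform route, her *ideal copy*. The couplings are independent across users, and each fails with probability $o(1)$.

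Let $K_x(t)$ be the number of users at junction $x$ at time $t$. The expected number of other users at the junction of $u$'s ideal copy is $(n-1)/v$. Markov's inequality gives

$$\mathbb E\sum_xK_x(t)\mathbf 1\{K_x(t)>L\}\le(\rho/L+o(1))\,n.\tag{2}$$

#### Step 2: The lower bound

For a family of segments, let $\lambda=\sum_x\lambda_x$, where $\lambda_x$ is the logarithm of the multinomial coefficient of Section IV for the segments starting at $x$. Given the users' starting junctions and the histogram, exactly $e^\lambda$ assignments are possible.

Let $\lambda^L$ keep only the junctions where at most $L$ of these segments start. Each of its terms lies in $[0,B]$, with $B=Lm\log\Delta$. Changing one segment therefore changes $\lambda^L$ by at most $2B$. By (2), for any random set $F$ of users,

$$0\le\mathbb E\big[\lambda(X_F^e)-\lambda^L(X_F^e)\big]\le(C/L+o(1))\,n.\tag{3}$$

Let $\Lambda^L$ be the corresponding truncation of $\Lambda$, so that $\Lambda^L\uparrow\Lambda$. Suppose that the users of a fixed set start at independent junctions with laws $\alpha_u$, and continue independently and uniformly. Then (F3) gives

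$$\Big|\mathbb E\lambda^L-\sum_x\Lambda^L\Big(\sum_u\alpha_u(x)\Big)\Big|\le Bn\max_{u,x}\alpha_u(x).\tag{4}$$

Apply this to the ideal copies and let $L\to\infty$. For a deterministic set $F$ with $|F|/v\to y$, we obtain

$$\mathbb E\lambda(X_F^e)=v\Lambda(y)+o(n).\tag{5}$$

**Lemma 5.** *$H(W\mid\mathbf P,\mathbf Y)\ge Th\ge vT\Phi^*-o(nT)$.*

*Proof.* By the chain rule and stationarity, $Th$ is the entropy of $W$ given $\mathbf P$, $\mathbf Y$ and all trajectories up to time $0$. This proves the first inequality.

Put $F=F^*$, and let $Y^F$ consist of the histograms of $F$ in epochs $1,\dots,T$. Condition further on the full trajectories of the users outside $F$, and on all states at times $t\ge s$. The Markov property gives

$$\begin{aligned}Th&\ge H(W_F\mid\mathbf P,Y^F,Z_F(0),Z_F(s))\\&\ge H(W_F\mid Y^F,Z_F(0))-I(W_F;\mathbf P)-n\log M.\end{aligned}$$

Given $Y^F$ and $Z_F(0)$, there are $\exp\sum_e\lambda(X_F^e)$ possible values of $W_F$. They are equally likely under the uniform law on walks. By Lemma 3, the true law has divergence $o(ns)$ from that law, and the expected conditional divergence is no larger. Hence

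$$H(W_F\mid Y^F,Z_F(0))\ge\sum_e\mathbb E\lambda(X_F^e)-o(ns).$$

Now use (5) and $I(W_F;\mathbf P)=s\sum_{u\in F}J_u+o(ns)$. ∎

#### Step 3: The upper bound

Given $(\mathbf P,\mathbf Y)$, draw $X'$ from the posterior, independently of $X$. Primes denote quantities built from $X'$. The two samples have the same histograms, and $(\mathbf P,X')$ has the law of $(\mathbf P,X)$. Their joint law is invariant under exchanging them, under time shifts by $m$, and under permuting users within a class.

If $W_u$ and $W'_u$ are both clean, let $O_u$ be the set of $t\in[0,s]$ such that $Z'_u(t)$ occurs in $W_u$. For these $t$, define the *lag* $\tau_u(t)$ by $Z'_u(t)=Z_u(t-\tau_u(t))$ with $t-\tau_u(t)\in[0,s]$. If either walk is not clean, put $O_u=\emptyset$.

By cleanness, if two points of $O_u$ are at most $b$ apart, the whole interval between them lies in $O_u$ and has constant lag. So $O_u$ is a union of at most $s/b+1$ intervals of constant lag. The *pattern* $S=(O_u,\tau_u)_u$ therefore satisfies

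$$H(S)=O\big(n(s/b)\log s\big)=o(ns).$$

With Lemma 3 and the chain rule, this yields

$$\sum_{t<s}\Big[n\log\Delta-H\big(X(t+1)\mid S,Z(0),\dots,Z(t)\big)\Big]=o(ns).\tag{6}$$

Here $X(t)$ and $Z(t)$ collect all users. The terms are nonnegative, and the same statement holds for $X'$.

Let $F_e$ be the set of users for whom $\{(e-1)m,\dots,em\}\not\subseteq O_u$. It is a function of $S$.

**Lemma 6.** *With sums over $1\le e\le T$,*

$$H(W\mid\mathbf P,\mathbf Y)\le H(W'\mid W)-m\sum_e\mathbb E\sum_{u\in F_e}J_u+o(nT),\tag{7}$$

$$H(W'\mid W)\le\sum_e\mathbb E\lambda(X^{\prime e}_{F_e})+o(nT).\tag{8}$$

*Proof.* By conditional independence,

$$H(W\mid\mathbf P,\mathbf Y)=H(W'\mid\mathbf P,\mathbf Y,W)\le H(W'\mid W)-I(W';\mathbf P\mid W).$$

The pairs $(p_u,W_u)$ are independent, so

$$I(W';\mathbf P\mid W)\ge\sum_uI(W'_u;p_u\mid W_u)=\sum_u\big[I(W_u,W'_u;p_u)-I(W_u;p_u)\big].$$

If both walks are clean, set

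$$\Psi=\sum_{t<s}\xi_u(t)+\sum_{t<s,\ t\notin O_u}\xi'_u(t).$$

Otherwise set $\Psi=0$. For fixed walks these terms use distinct rows, so $e^\Psi$ has prior mean one. The second index set belongs to $\mathcal A$. Also, at most $2(s/b+1)$ of the intervals $\{(e-1)m,\dots,em\}$ meet both $O_u$ and its complement. By (F1) and Lemmas 2 and 3,

$$I(W_u,W'_u;p_u)\ge sJ_u+mJ_u\sum_e\Pr(u\in F_e)-o(s).$$

Subtracting $I(W_u;p_u)=sJ_u+o(s)$ proves (7).

For (8), reveal $S$ and $Z'(0)$ at an entropy cost of $o(nT)$. Then reveal $W'$ epoch by epoch. In epoch $e$, the segments of the users outside $F_e$ are determined by $W$ and $S$. Subtracting them from $Y_e$ gives the histogram of $X^{\prime e}_{F_e}$. This leaves at most $\exp\lambda(X^{\prime e}_{F_e})$ possibilities. ∎

**Lemma 7.** *We have $h=v\Phi^*+o(n)$ and $\sum_e\mathbb E|F_e\,\triangle\,F^*|=o(nT)$.*

*Proof.* Fix $k$, and put $t_e=(e-1)m-k$. Epochs with $t_e<0$ contribute $O(kn)=o(nT)$ and are ignored. Define

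$$a_j(x,e)=\sum_{u\in F_e\cap C_j}Q^k(V'_u(t_e),x).$$

Then $\sum_xa_j(x,e)=|F_e\cap C_j|$.

Condition on $S$ and on $W'$ up to time $t_e$. Let $D_e$ be the expected divergence of the next $k+m$ steps of $X'$ from independent uniform steps. By (6), $\sum_eD_e=o(nT)$. By (3), (F2) and (4),

$$\mathbb E\lambda(X^{\prime e}_{F_e})\le\sum_x\mathbb E\Lambda\Big(\sum_ja_j(x,e)\Big)+B\sqrt{2nD_e}+\big(C/L+B\eta_k+o(1)\big)n.$$

The square-root terms sum to $o(nT)$ by the Cauchy–Schwarz inequality. Take $L=\lceil\eta_k^{-1/2}\rceil$, so that $C/L+B\eta_k=O(\sqrt{\eta_k})$.

Next, $a_j(x,e)$ is at most the same sum taken over all of $C_j$. For ideal copies, that sum has mean $|C_j|/v$ and variance at most $(|C_j|/v)\max_{y}Q^k(y,x)$. Each failed coupling changes the vector of these sums by at most $2$ in $\ell^1$ norm. So $\hat a_j=\min(a_j,\rho_j)$ satisfies

$$\sum_x\mathbb E\big(a_j(x,e)-\hat a_j(x,e)\big)\le\big(C\sqrt{\eta_k}+o(1)\big)n.\tag{9}$$

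The function $\Phi(a)=\Lambda(\sum_ja_j)-m\sum_jJ_ja_j$ is Lipschitz by Lemma 1. Lemmas 5 and 6 now give

$$vT\Phi^*-o(nT)\le Th\le\sum_{e,x}\mathbb E\,\Phi(\hat a(x,e))+\big(C\sqrt{\eta_k}+o(1)\big)nT.\tag{10}$$

Consider $\Phi$ on the box $\prod_j[0,\rho_j]$. For a fixed value of $\sum_ja_j$, it is uniquely maximized by filling the classes in order. Along that path it is strictly convex between the breakpoints, where its values are $\Phi_0,\dots,\Phi_q$. Its maximum is therefore $\Phi^*$, attained only at $a^*=(\rho_1,\dots,\rho_{j^*},0,\dots,0)$. Letting $k\to\infty$ in (10) proves the first claim.

By compactness, for each $\delta>0$ there is $c_\delta>0$ such that $\Phi(a)\le\Phi^*-c_\delta(\|a-a^*\|_1-\delta)$ on the box. By (10), the average of $\mathbb E\|\hat a(x,e)-a^*\|_1$ over $x$ and $e$ is at most $\delta+C\sqrt{\eta_k}/c_\delta+o(1)$. Since $F^*$ is a union of classes,

$$|F_e\,\triangle\,F^*|\le\sum_x\|a(x,e)-a^*\|_1+o(n).$$

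Use (9), and let $k\to\infty$ and then $\delta\to0$. ∎

This proves part 3 of Theorem 2.

#### Step 4: The tracked users

**Lemma 8.** *The expected number of pairs $(u,t)$ with $t\in O_u$ and $\tau_u(t)\ne0$ is $o(ns)$.*

*Proof.* Exchanging the two samples swaps the numbers of positive and negative lags. It suffices to count positive lags.

If $\tau_u(t+1)>0$, the road $X'_u(t+1)$ is determined by $S$ and $Z(0),\dots,Z(t)$. The histograms agree, so some user must take this road in $X$ at time $t+1$. Call its starting junction *forced* at time $t$.

At a forced junction with $K$ users, the number of possible joint moves is at most

$$\Delta^K-(\Delta-1)^K\le\Delta^K\exp(-2^{-K}).$$

Hence (6) gives

$$\sum_{t<s}\mathbb E\sum_{x\text{ forced}}2^{-K_x(t)}=o(ns).$$

A forced junction accounts for at most $K_x(t)$ lagging users. By (2), the expected number of positive lags is at most $L2^L\,o(ns)+(\rho/L+o(1))ns$. Let $L\to\infty$. ∎

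Let $u\notin F^*$. Apply Lemmas 7 and 8 and the symmetry within her class. In all but $o(T)$ epochs on average, she lies outside $F_e$ and has lag zero. By stationarity, $\Pr(X_u^{\prime e}=X_u^e)\to1$ for every $e$. An adversary who outputs a posterior sample therefore succeeds, which proves part 1.

#### Step 5: The protected users

Reveal the trajectories of all users outside $F^*$, which can only help the adversary. What remains is the same problem with classes $1,\dots,j^*$, whose unique maximizing index is again $j^*$. We may therefore assume that $F^*$ contains everyone. Then (5), (7) and Lemmas 5 and 7 give

$$H(W'\mid W)\ge\sum_e\mathbb E\lambda(X^e)-o(nT).\tag{11}$$

Given the two samples, choose $\pi_e$ uniformly among the permutations satisfying $X_u^{\prime e}=X^e_{\pi_e(u)}$ for all $u$, independently over $e$. For a user $u$, define

$$w(x,x')=\mathbb E\Big[\mathbf 1\{V_u(0)=x,\ V'_u(0)=x'\}\Big(1-\frac{\mathbf 1\{x=x'\}}{K_x(0)}\Big)\Big].$$

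Write $a^-$ and $a^+$ for the first and last junctions of a segment $a$.

**Lemma 9.** *For both choices of sign,*

$$\sum_{a,c}\Big|\Pr\big(X_u^1=a,\ X_u^{\prime1}=c,\ \pi_1(u)\ne u\big)-\Delta^{-2m}w(a^\pm,c^\pm)\Big|=o(1).$$

*Proof.* Let $R_e=(X^e,\pi_e)$ and $\Gamma_e=(V_u(em),V'_u(em))_u$. Then $R_e$ determines $\Gamma_{e-1}$ and $\Gamma_e$. Put $\kappa=\mathbb E\sum_x\log K_x(0)!$.

There are $\prod_aY_e(a)!$ choices for $\pi_e$, and $\lambda(X^e)+\sum_a\log Y_e(a)!$ has mean $\kappa$. The initial states of the two samples have entropy at most $2n\log M$. By (11) and Lemma 3,

$$H(R_1,\dots,R_T)\ge T(nm\log\Delta+\kappa)-o(nT).$$

By stationarity, the left side is at most $2n\log v+T\,H(R_1\mid\Gamma_0)$. Also $H(\Gamma_0)=H(\Gamma_1)$. Therefore

$$H(R_1\mid\Gamma_1)=H(R_1\mid\Gamma_0)\ge nm\log\Delta+\kappa-o(n).\tag{12}$$

Given $\Gamma_0$, the variable $R_1$ has one component for each junction $x$. It consists of the segments of the $K_x=K_x(0)$ users at $x$, and of a bijection from $\{u:V'_u(0)=x\}$ to $\{u:V_u(0)=x\}$. There are $\prod_x\Delta^{mK_x}K_x!$ possibilities in total. By (12), the conditional law of $R_1$ has expected divergence $o(n)$ from the uniform law, which is a product over junctions.

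Under the uniform law, $\pi_1(u)=u$ has probability $\mathbf 1\{V_u(0)=V'_u(0)\}/K_{V_u(0)}$. Otherwise the two segments of $u$ are independent and uniform, given their starts. These outcomes depend only on the components at $V_u(0)$ and $V'_u(0)$.

Consider the users for whom both of these junctions hold at most $L$ users. Each junction serves at most $2L$ of them. By (F4), their divergences have expected sum at most $2L\cdot o(n)$. By (2), the other users form an expected fraction at most $2\rho/L+o(1)$.

Pinsker's inequality and $L\to\infty$ now prove the claim with the minus sign, on average over users. Symmetry within classes gives it for each user. The same argument with $\Gamma_1$, grouping segments by their last junction, gives the plus sign. The function $w$ is the same at times $0$ and $m$ by stationarity. ∎

Let $Q_2=Q^m\otimes Q^m$. Comparing the two signs in Lemma 9 gives the case $k=1$ of

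$$\sum_{z,z'}Q_2^k(z,z')\,|w(z)-w(z')|=o(1).\tag{13}$$

The triangle inequality and double stochasticity give it for every fixed $k$.

From any starting pair, $Q_2^k$ puts mass at most $\max_{x,y} Q^{km}(x,y)$ on the diagonal. So (13) implies $\sum_xw(x,x)\le\eta_{km}+o(1)$, and hence $\sum_xw(x,x)\to0$. Since $1-1/K\ge\frac12$ for $K\ge2$,

$$\Pr\big(V_u(0)=V'_u(0),\ u\text{ is not alone at her junction}\big)\to0.$$

If the two copies of $u$ coincide at an epoch boundary and she is alone, they take the same segment and coincide at the next boundary. For every fixed $N$, it follows that

$$\Pr(V_u(0)=V'_u(0))\le\Pr(u\text{ is alone at times }0,m,\dots,Nm)+o(1).\tag{14}$$

Given $L$, choose $k$ with $L\eta_{km}<\frac12$, and consider the $L$ times $0,km,\dots,(L-1)km$. Condition on the ideal copy of $u$. By Bonferroni's inequality, each other ideal copy meets it at one of these times with probability at least

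$$\frac{L-L^2\max_{x,y} Q^{km}(x,y)}{v}\ge\frac L{2v}.$$

These events are conditionally independent, so none occurs with probability at most $e^{-\rho L/2}+o(1)$. The expected number of meetings with a copy whose coupling fails is at most $n\cdot o(1)\cdot L/v=o(1)$. The same bound therefore holds for the real users. Letting $L\to\infty$ in (14) gives

$$\Pr(V_u(0)=V'_u(0))\to0.\tag{15}$$

Thus $w$ has total mass $1-o(1)$. By Lemma 9, up to total variation $o(1)$, the two segments of $u$ are obtained by drawing their starts from $w$ and continuing independently and uniformly.

Under that law, two segments that share a road at time $t\in\{1,\dots,m\}$ end at the same junction with probability at least $\Delta^{-m}$. Applying (15) at time $m$ gives $\Pr(X_u(t)=X'_u(t))\to0$. For every estimator,

$$\Pr(\hat X=X_u(t))^2\le\mathbb E\sum_y\Pr(X_u(t)=y\mid\mathbf P,\mathbf Y)^2=\Pr(X_u(t)=X'_u(t))\to0.$$

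By stationarity this holds at every time, so $u$ is untrackable.

On expanders, $Q_2^{k_0}$ has norm at most $\frac12$ on functions of mean zero. By (1) and (13), $w$ is within $o(1)$ of the uniform law on pairs of junctions. Hence $(X_u(t),X'_u(t))$ is within $o(1)$ of a pair of independent uniform roads. Uniformly over sets $A$ of roads,

$$\operatorname{Var}\big[\Pr(X_u(t)\in A\mid\mathbf P,\mathbf Y)\big]=\Pr(X_u(t)\in A,\ X'_u(t)\in A)-\Pr(X_u(t)\in A)^2\to0.$$

Apply this to each district. Entropy is uniformly continuous on a fixed finite alphabet, so $I(f(X_u(t));\mathbf P,\mathbf Y)\to0$. This proves part 2 and completes the proof of Theorem 2. ∎

## Appendix B: Proof of Lemma 1

Let $K$ be Poisson with mean $x$. Then $\varphi'(x)=\mathbb E\log(K+1)$, and

$$\psi(x):=x\varphi''(x)=\mathbb E\big[K\log(1+1/K)\big],$$

where the term for $K=0$ is zero. The sequence $k\log(1+1/k)$ is strictly increasing, so $\psi$ is strictly increasing. Hence $x\Lambda''(x)=\psi(x)-\psi(x\Delta^{-m})>0$ for $x>0$.

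Given $K$, let $K_a$ be binomial with parameters $K$ and $\Delta^{-m}$. Then

$$\Lambda'(x)=\mathbb E\log\frac{K+1}{K_a+1}\ge0.$$

Since $\mathbb E[(K+1)/(K_a+1)\mid K]\le\Delta^m$, Jensen's inequality gives $\Lambda'\le m\log\Delta$.

As $x\to0$ we have $\varphi(x)/x\to0$. As $x\to\infty$, Stirling's formula gives $\varphi(x)/x=\log x-1+o(1)$. So $\Lambda(x)/x$ increases strictly from $0$ to $m\log\Delta$, and $\rho_c$ exists and is unique.

Finally, fix $c>0$ and take $x=ce^{mJ+1}$. Since $0<J<\log\Delta$, we have $x\to\infty$ and $x\Delta^{-m}\to0$ as $m\to\infty$. Thus $\Lambda(x)/x=mJ+\log c+o(1)$, which gives $\rho_c(m)\sim e^{mJ+1}$. ∎
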